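# When Is the Likelihood of a Compressed Tensor Mixed-Effects Model Bounded?

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoMET model of Sarkar, Khare and Srivastava (2026) compresses a separable random-slope covariance to dimensions $k_1,\dots,k_D$ and observes each subject's slope through $m$ scalar responses. We ask how much compression makes its likelihood bounded. In the tensor normal model, enough observations always give a bounded likelihood. Here, adding subjects can destroy boundedness. For $m\le\prod_dk_d$, with many subjects and enough mean parameters, the profile likelihood has, with high probability, exact order $\tau^{-\kappa}$ as the error standard deviation $\tau$ vanishes. The integer $\kappa$ is explicit and does not depend on the number $n$ of subjects. For large $n$, the likelihood is bounded with probability exactly $\omega^n$, where $\omega=1$ if and only if $\kappa=0$. For third-order tensors, this condition is not monotone in $m$. For matrix covariates, we determine when $\omega$ is zero, one, or strictly between; the last case is governed by nonsingular bilinear maps. For square compression, we find all sample sizes and cluster sizes that give almost sure boundedness.

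Keywords: Kronecker covariance; maximum likelihood threshold; mixed-effects model; nonsingular bilinear map; random projection

## 1 Introduction

Separable covariances make random slopes feasible for tensor covariates (Hultman and Srivastava, 2025). Sarkar et al. (2026) reduce the dimension further by projecting mode $d$ from $q_d$ to $k_d$ coordinates. Their motivation is computational, and their default $k_d$ is logarithmic in the tensor dimensions. We ask whether this compression also removes the singularities of the likelihood. The answer determines whether the model can be fitted without a prior or penalty and, if it cannot, how strong a penalty is required.

The question is settled when the random tensors are observed directly. Following Drton et al. (2021) and the invariant-theoretic approach of Améndola et al. (2021), exact sample size thresholds were found by Derksen and Makam (2021) for matrices and Derksen et al. (2022) for tensors. In that setting, boundedness has probability zero or one and holds for all large samples. These results do not cover a mixed model, where each subject reveals a different linear image of its tensor.

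For mixed models, the classical sufficient condition for existence of the maximum likelihood estimator is that the response lies outside the span of the fixed- and random-effects designs (Demidenko and Massam, 1999). For generic designs, this condition fails once there are as many random effects as observations per subject. A single observation can make the likelihood unbounded in normal mixtures (Kiefer and Wolfowitz, 1956), and related failures occur in random coefficient regression (Zaman, 2002). The singularities below are of this type, but separability restricts when they can occur. We know of no earlier characterization for separable random slopes.

This paper makes three contributions. First, we find the exact order of the singularity and the exact probability of boundedness for tensors of every order (Theorems 3.1 and 3.2). Second, we classify the possible behaviors for matrix covariates (Theorem 3.3). Third, we obtain exact sample size thresholds for square compression (Theorem 3.4). Section 4 applies these results to the simulation designs of Sarkar et al. (2026).

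## 2 Methodology

### 2.1 Background

Consider $n$ subjects with $m$ observations each, and put $N=nm$ and $k^*=\prod_dk_d$. Let $Z_i\in\mathbb R^{m\times k^*}$ be the *compressed* random-effects design of subject $i$. After integrating out the random slopes, CoMET is

$$
y_i\sim\mathcal N_m(X_i\beta,V_i),\qquad V_i=Z_i\Sigma Z_i^\top+\tau^2I_m,\qquad \Sigma=\Sigma_D\otimes\cdots\otimes\Sigma_1. \tag{1}
$$

In the notation of Sarkar et al. (2026), $\Sigma=\tau^2\Gamma^*R^*R^{*\top}\Gamma^{*\top}$. The projections have full row rank almost surely. Hence, for each $\tau>0$, the factors $\Sigma_d$ range over all positive semidefinite $k_d\times k_d$ matrices. Taking $k_d=q_d$ gives the uncompressed model.

The coefficient $\beta$ ranges over a set $\mathcal M$. With $\varepsilon_i=y_i-X_i\beta$, the likelihood and its profile are

$$
L(\beta,\Sigma,\tau)=\prod_{i=1}^n(\det V_i)^{-1/2}\exp\left(-\tfrac12\varepsilon_i^\top V_i^{-1}\varepsilon_i\right),\qquad L^*(\tau)=\sup_{\beta,\Sigma}L(\beta,\Sigma,\tau).
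$$

### 2.2 Degenerate Subjects

Suppose $m\le k^*$. A *product subspace* is a subspace $U=U_D\otimes\cdots\otimes U_1$ with $U_d\subseteq\mathbb R^{k_d}$. Its orthogonal projection $P_U$ is an admissible value of $\Sigma$. We call $Z_i$ *degenerate* if $Z_iU\ne\mathbb R^m$ for some product subspace with $\dim U\ge m$.

Degeneracy produces singularities. Suppose that $t$ subjects have $\dim Z_iU=m-1$ and $\varepsilon_i\in Z_iU$, while all others have $Z_iU=\mathbb R^m$. At $\Sigma=P_U$, each of the $t$ matrices $V_i$ has one eigenvalue $\tau^2$, with eigenvector orthogonal to $\varepsilon_i$. All other eigenvalues have positive limits. Therefore

$$
\lim_{\tau\to0}\tau^tL(\beta,P_U,\tau)\in(0,\infty). \tag{2}
$$

For $r=(r_1,\dots,r_D)$ with $1\le r_d\le k_d$, define

$$
g(r)=\sum_dr_d(k_d-r_d),\qquad \delta(r)=\prod_dr_d-m+1,\qquad \kappa=\max_{r:\,\delta(r)\ge1}\left\lfloor\frac{g(r)}{\delta(r)}\right\rfloor. \tag{3}
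$$

Product subspaces with $\dim U_d=r_d$ form a manifold of dimension $g(r)$. Making one subject lose rank imposes $\delta(r)$ conditions on this manifold.

## 3 Theoretical Properties

We condition on the projection matrices and make two assumptions.

- **(A1)** The set $\mathcal M$ is closed, semialgebraic, stable under multiplication by real scalars, and of dimension $\nu\ge1$.
- **(A2)** The triples $(y_i,X_i,Z_i)$ are independent with a common, everywhere positive Lebesgue density.

Assumption (A1) covers linear mean models and the closure of the tensors of CP-rank at most $K$. Taking the closure does not change $L^*$. Assumption (A2) holds for the independent Gaussian covariates used in the theory and simulations of Sarkar et al. (2026). It does not require (1) to be correct. Set

$$
f=\tfrac12\sum_dk_d(k_d-1),\qquad n_0=\max(\nu+f,\;Dmf).
$$

**Theorem 3.1.** *Assume (A1)–(A2), $m\le k^*$ and $n>n_0$.*

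*(a) Almost surely, $\sup_{0<\tau\le1}\tau^\kappa L^*(\tau)<\infty$.*

*(b) If $\nu\ge\kappa$, then $\liminf_{\tau\to0}\tau^\kappa L^*(\tau)>0$ with probability at least $1-e^{-cn}$, where $c>0$ does not depend on $n$.*

Theorem 3.1 identifies the weakest power penalty that repairs the likelihood. On the event in (b), $\min(\tau,1)^aL$ is bounded exactly when $a\ge\kappa$. Since $\kappa$ is nondecreasing in each $k_d$, compression can only weaken the singularity. The next theorem shows when it disappears. Let $\omega$ be the probability that $Z_1$ is not degenerate.

**Theorem 3.2.** *Assume (A1)–(A2) and $m\le k^*$.*

*(a) For every $n\ge1$, $L$ is almost surely unbounded on the event that some $Z_i$ is degenerate.*

*(b) If $n>n_0$, then $L$ is almost surely bounded on the complementary event, so*

$$
\Pr(L\text{ is bounded})=\omega^n.
$$

*When bounded, $L$ almost surely attains its supremum at a parameter with $\tau\ge0$ and every $V_i$ positive definite.*

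*(c) We have $\omega=1$ if and only if $\kappa=0$, that is, if and only if no $r$ satisfies*

$$
m\le\prod_dr_d<m+\sum_dr_d(k_d-r_d). \tag{4}
$$

Thus the limiting probability of boundedness is decided by the gaps between the products $\prod_dr_d$. For $3\times3\times3$ compression, one of the choices in the facial image analysis of Sarkar et al. (2026), (4) is solvable exactly for $m\in\{1,\dots,12,17,18\}$. Under (A2), a large study therefore has a maximum likelihood estimator with 16 or 19 observations per subject. With 17 or 18, it has none with probability tending to one.

For matrices, we can also decide when $\omega=0$. A bilinear map is *nonsingular* if it vanishes only when one of its arguments is zero. Let $k_1\#k_2$ be the least $s$ for which a nonsingular bilinear map $\mathbb R^{k_1}\times\mathbb R^{k_2}\to\mathbb R^s$ exists.

**Theorem 3.3.** *Assume (A2), $D=2$, $k_1\ge k_2\ge2$ and $s=k_1k_2-m\ge0$.*

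*(a) If $s<k_2$, then $\omega=1$.*

*(b) If $k_1\#k_2\le s\le\min(k_1+k_2-2,\;2k_2-1)$, then $0<\omega<1$.*

*(c) In all other cases $\omega=0$, so under (A1) the likelihood is almost surely unbounded for every $n$.*

Computing $k_1\#k_2$ in general is a classical open problem (Shapiro, 2000, Chapter 12). The same maps govern the typical ranks of real tensors (Sumi et al., 2017). By the Bott–Milnor–Kervaire theorem, $k\#k=k$ exactly for $k\in\{1,2,4,8\}$. Hence, for $k\times k$ compression with $m=k(k-1)$, we have $\omega>0$ exactly when $k\in\{2,4,8\}$.

The last theorem removes the requirement $n>n_0$ for square compression.

**Theorem 3.4.** *Assume (A1)–(A2), $D=2$ and $k_1=k_2=k\ge2$. For any $n,m\ge1$, the likelihood is almost surely bounded if and only if one of the following holds:*

*(i) $m>k^2$ and $n(m-k^2)>\nu$;*

*(ii) $k^2-k<m\le k^2$ and $n(m-k^2+k)\ge\nu+k$.*

Case (i) is the classical span condition, adapted to a nonlinear mean model. Case (ii) lies entirely outside that condition. Together they show that some sample size suffices exactly when $k(k-1)<m$. This limit on $k$ depends only on the cluster size. All proofs are in the supplementary material.

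## 4 Application to the Simulation Designs

Sarkar et al. (2026) use $32\times32$ covariates, $n=100$, $k\in\{3,6,9\}$, $m\in\{3,6,9,12\}$ and $K\in\{1,2,4,6,8\}$. Table 1 evaluates (3) for these designs.

**Table 1.** The large-sample order $\kappa$ of the singularity. The dash marks $m>k^2$.

| | $m=3$ | $m=6$ | $m=9$ | $m=12$ |
|---|---|---|---|---|
| $k=3$ | 2 | 2 | 0 | – |
| $k=6$ | 14 | 17 | 18 | 17 |
| $k=9$ | 26 | 32 | 36 | 38 |

All ten positive entries fall under Theorem 3.3(c); for $(k,m)=(3,6)$ this uses $3\#3>3$. Their likelihoods are almost surely unbounded at every sample size. In the other two cells, $\nu=K(64-K)$, and Theorem 3.4 gives almost sure boundedness exactly for $K\in\{1,2,4\}$. Only six of the sixty configurations therefore have an almost surely bounded likelihood.

## 5 Discussion

These results do not threaten the propriety of the CoMET posterior, because $L\le\tau^{-N}$ and its inverse-gamma prior has finite negative moments of every order. They show that, in most of the reported designs, compression alone leaves maximum likelihood estimation undefined. By Theorem 3.1, a penalty whose strength does not grow with $n$ restores boundedness.

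We have not determined exact small-sample thresholds outside the square format, or all cases with $\omega=0$ when $D\ge3$. Our assumptions also exclude unequal cluster sizes and designs whose fixed- and random-effects covariates coincide.

# Supplementary Material

## A Theoretical Properties of the Likelihood

Write $\Sigma=\sum_\alpha\lambda_\alpha q_\alpha q_\alpha^\top$, where $\alpha=(\alpha_1,\dots,\alpha_D)$, the vector $q_\alpha$ is a tensor product of orthonormal eigenvectors of the factors, and $\lambda_\alpha=\prod_d\lambda_{d,\alpha_d}$. Let $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ be the ordered eigenvalues.

Call a sequence of parameters *regular* if the eigenvectors converge, the ordering of the $\lambda_\alpha$ is constant, and

$$
T:=\sum_i\varepsilon_i^\top V_i^{-1}\varepsilon_i\le N.
$$

When $T>N$, multiplying $(\Sigma,\tau^2)$ by $T/N$ makes $T=N$ and increases both $L$ and $\tau$. Hence, for $a\ge0$, the supremum of $\min(\tau,1)^aL$ is approached along a regular sequence. If it is infinite, then $\tau\to0$ along that sequence, since $L\le\tau^{-N}$. Constants $c>0$ below may depend on the data and the sequence.

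For $m\le k^*$, define

$$
\hat\kappa=\max_U\sum_{i=1}^n(m-\dim Z_iU),
$$

where the maximum is over product subspaces with $\dim U\ge m$. No subject is degenerate exactly when $\hat\kappa=0$.

### A.1 Proofs of Theorems 3.1 and 3.2

We first show that $\hat\kappa\le\kappa$ almost surely, for every $n$. For fixed $U$ with dimensions $r$, the conditions $\dim Z_iU=m-j_i$ have codimension

$$
\sum_ij_i\{\delta(r)-1+j_i\}\ge\delta(r)\sum_ij_i.
$$

By Lemma A.3, almost surely they hold for no $U$ unless $\delta(r)\sum_ij_i\le g(r)$. There are finitely many choices of $r$ and $(j_i)$, so the claim follows.

*Proof of Theorem 3.1.* Part (a) follows from the claim and Lemma A.1. If $\kappa=0$, part (b) follows by taking $\Sigma=I$. Otherwise, form $\lfloor n/\kappa\rfloor$ disjoint groups of $\kappa$ subjects, noting that $\kappa\le f<n$. The groups independently fall in the open set of Lemma A.2, each with the same positive probability. Given such a group and its subspace $U$, all other subjects almost surely have $Z_iU=\mathbb R^m$. Now apply (2) with $t=\kappa$. ∎

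*Proof of Theorem 3.2.* For (a), fix $r$ with $\delta(r)\ge1$ and let

$$
I=\{(Z,U,v):\ \dim U_d=r_d,\ \|v\|=1,\ v\perp ZU\}.
$$

This is a vector bundle over the pairs $(U,v)$, and hence a semialgebraic manifold. Its subset $I'$ with $\dim ZU\le m-2$ is a proper algebraic subset of each bundle fiber, so $\dim I'<\dim I$.

By Sard's theorem, for almost every $Z$, the fiber of $I$ over $Z$ is empty or has dimension $\dim I-mk^*$. For almost every $Z$, the fiber of $I'$ is empty or has dimension at most $\dim I'-mk^*$. Thus almost every degenerate $Z$ has a product subspace with $\dim U\ge m$ and $\dim ZU=m-1$.

Condition on such a $Z_1$, let $v$ be normal to $Z_1U$, and fix a nonzero $b\in\mathcal M$. Almost surely, $v^\top X_1b\ne0$ and $Z_iU=\mathbb R^m$ for all $i\ge2$. Some multiple $\beta$ of $b$ gives $v^\top\varepsilon_1=0$, and (2) applies with $t=1$.

Part (b) follows from (a), Lemma A.1 and independence. For (c), $\kappa=0$ implies $\hat\kappa=0$ almost surely. If $\kappa\ge1$, Lemma A.2 with $t=1$ gives a nonempty open set of degenerate designs. ∎

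### A.2 Proof of Theorem 3.3

Let $Z$ have rank $m$, and regard its row space $W$ as a space of $k_1\times k_2$ matrices of codimension $s$. A bilinear form vanishes on some pair of subspaces of codimensions $c_1,c_2$ exactly when its rank is at most $c_1+c_2$. Hence $Z$ is degenerate exactly when $W$ contains a nonzero matrix of rank at most

$$
\rho=\max\{c_1+c_2:\ 0\le c_d<k_d,\ (k_1-c_1)(k_2-c_2)\ge m\}.
$$

We have $\rho=0$ exactly when $s<k_2$, which proves (a).

Next, $\rho=1$ exactly when $k_2\le s\le\min(k_1+k_2-2,2k_2-1)$. The space $W$ has no rank-one element exactly when $(u,v)\mapsto uv^\top\bmod W$ is nonsingular. Such a $W$ exists if and only if $s\ge k_1\#k_2$, and the property is open by compactness. So in this range, $\omega>0$ exactly when $s\ge k_1\#k_2$. Also $\omega<1$, because $r=(k_1-1,k_2)$ solves (4). Since $k_1\#k_2\ge k_2$, this proves (b) and the part of (c) with $\rho=1$.

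It remains to show that every $Z$ is degenerate when $\rho\ge2$. This is immediate if $\rho\ge k_2$, so let $j=k_2-\rho\ge1$. Maximality of $\rho$ gives $(k_1-\rho)(k_2-1)<m$, or

$$
s-\rho k_1\le j-1-(\rho-1)(k_1-k_2). \tag{5}
$$

Suppose that $W$ has no nonzero matrix of rank at most $\rho$. Vector bundle obstructions are a standard tool for such spaces (e.g., Meshulam, 1990). We use rational Pontryagin and Euler classes (Milnor and Stasheff, 1974, Section 15).

Let $\mathcal Q$ be the manifold of oriented planes in $\mathbb R^{j+2}$, with tautological bundle $\gamma$ and Euler class $x$. It is a smooth complex quadric of dimension $j$, and $x$ is its hyperplane class up to sign. Thus $x^j\ne0$, and for odd $j$ the rational cohomology ring is $\mathbb Q[x]/(x^{j+1})$.

For $P\in\mathcal Q$, matrices with rows in $P\oplus\mathbb R^{\rho-2}\subseteq\mathbb R^{k_2}$ have rank at most $\rho$. They therefore inject into $\mathbb R^{k_1\times k_2}/W\cong\mathbb R^s$. The orthogonal complements of their images form a bundle $E$ of rank $s-\rho k_1$, and $\gamma^{\oplus k_1}\oplus E$ is stably trivial. Its total Pontryagin class is $(1+x^2)^{-k_1}$. With $a=\lfloor j/2\rfloor$,

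$$
\mathrm p_a(E)=(-1)^a\binom{k_1+a-1}{a}x^{2a}\ne0, \tag{6}
$$

so $s-\rho k_1\ge2a\ge j-1$. Comparison with (5) forces $k_1=k_2=k$, odd $j$, $\operatorname{rank}E=2a$, and $s=(\rho+1)k-\rho-1$.

Maximality of $\rho$ also gives $(k-\rho+1)(k-2)<m$, or $s\le(\rho+1)k-2\rho+1$. Hence $\rho=2$, and $k=j+2$ is odd. If $a=0$, then $k=m=3$, and the cubic form $\det$ has a nontrivial real zero on $W$, a contradiction.

If $a\ge1$, orient $E$ through $\gamma^{\oplus k}\oplus E\cong\mathbb R^s$. Its Euler class is $bx^a$ for a rational $b$, and its square is $\mathrm p_a(E)$. By (6), $b\ne0$ and $a$ is even. Reversing the orientation of $P$ sends $x$ to $-x$. It preserves the fiber of $E$ but reverses its orientation, since $k$ is odd. Thus $b(-x)^a=-bx^a$, so $a$ is odd. This contradiction proves (c). ∎

### A.3 Proof of Theorem 3.4

If $m\le k^2-k$, Theorems 3.2(a) and 3.3 give unboundedness with positive probability for every $n$. Assume from now on that $m>k^2-k$.

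*Sufficiency.* Under (i), apply Lemma A.4 with $G$ the set of all $k^2$ indices and $a=0$. No regular sequence has $\tau\to0$, so $L$ is bounded.

Under (ii), we use the following case of Theorem 1.1 of Derksen et al. (2022). The likelihood of one observation from the real tensor normal model with dimensions $d_1,d_2,d_3$ is almost surely bounded if

$$
d_1d_2d_3-\sum_ad_a^2+\sum_{a<b}\gcd(d_a,d_b)^2-\gcd(d_1,d_2,d_3)^2\ge0.
$$

For dimensions $(k,k,m)$, this expression is $(m-1)(k^2-m-1)+\gcd(k,m)^2-1$, which is nonnegative for $1\le m\le k^2$. Take $Z_i$ as the observation and $(Z_i\Sigma Z_i^\top)^{-1}\otimes\Sigma$ as the precision matrix. Boundedness gives

$$
\det V_i\ge\det(Z_i\Sigma Z_i^\top)\ge c(\det\Sigma)^{m/k^2}
$$

for all positive definite separable $\Sigma$. The inequality is trivial for singular $\Sigma$.

If $L\to\infty$ along a regular sequence, then $\det\Sigma\to0$. Order the eigenvalues of each factor increasingly. Since

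$$
\det\Sigma=\Big(\prod_{u=1}^k\lambda_{1,u}\lambda_{2,k+1-u}\Big)^k,
$$

a subsequence has $\lambda_{1,u}\lambda_{2,v}\to0$ for some $u+v=k+1$. All eigenvalues indexed by $\{1,\dots,u\}\times\{1,\dots,v\}$ then vanish in the limit.

Let $G$ be the complement of this rectangle. Its span is determined by two subspaces, with $a=u(k-u)+v(k-v)=2uv-k-1$ parameters. We have $uv\ge k$, and (ii) implies $n\ge2$. Therefore

$$
n(m-|G|)=n(m-k^2+k)+n(uv-k)\ge\nu+k+2(uv-k)=\nu+a+1.
$$

This contradicts Lemma A.4.

*Necessity.* It suffices to find an open set of data on which $\varepsilon_i\in Z_iU$ for all $i$, for some $\beta$ and some product subspace with $\dim U<m$. Then $L(\beta,P_U,\tau)\to\infty$ as $\tau\to0$. Restrict $\beta$ to a smooth $\nu$-dimensional piece of $\mathcal M$.

Suppose that $m\le k^2$, and that $w=m-k^2+k$ satisfies $nw\le\nu+k-1$. Consider the equations

$$
y_i=X_i\beta+Z_i\operatorname{vec}\begin{pmatrix}A_i\\ z^\top A_i\end{pmatrix},\qquad A_i\in\mathbb R^{(k-1)\times k},\quad z\in\mathbb R^{k-1}.
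$$

For fixed $z$, the displayed matrices fill a product subspace of dimension $k^2-k$. Let $Z_i$ select the first $k-1$ rows and $w$ entries of the last row. At $z=0$, the derivatives in $A_i$ span the first $k^2-k$ response coordinates of subject $i$.

On the remaining $nw$ coordinates, the derivative in $(z,\beta)$ can be made any $nw\times(k-1+\nu)$ matrix by choosing the $A_i$ and $X_i$. Choose it of full row rank, and define $y_i$ by the equations. The implicit function theorem gives solutions for all nearby data.

If $m>k^2$ and $n(m-k^2)\le\nu$, use the same argument with unrestricted $k\times k$ matrices $A_i$, no variable $z$, and $Z_i=(I_{k^2},0)^\top$. ∎

### A.4 Upper Bound for the Likelihood

**Lemma A.1.** *If $m\le k^*$ and $n>n_0$, then $\min(\tau,1)^{\hat\kappa}L$ is almost surely bounded. When $\hat\kappa=0$, its supremum is attained as in Theorem 3.2(b).*

*Proof.* Take a regular sequence, and let $G$ index its $m$ largest eigenvalues. Let $Q_G$ have columns $q_\alpha$, $\alpha\in G$. The orthonormal bases of the modes have $f$ parameters. By Lemma A.3, almost surely, at most $f$ subjects have $\det(Z_iQ_G)=0$, whatever the bases and $G$. Choose $n-f$ subjects for which the limiting determinant is nonzero, and call them ordinary.

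Suppose $\tau\to0$. Since $n>\nu+f$, Lemma A.4, applied to the $m-1$ leading indices and to every subsequence, gives $\lambda_{(m)}\ge c$ eventually. For an ordinary subject,

$$
\det V_i\ge\det(Z_iQ_G)^2\prod_{\alpha\in G}\lambda_\alpha\ge c\lambda_{(1)}.
$$

Let $B$ be the smallest Cartesian product of index sets containing $G$. If $\alpha\in B$, each coordinate $\alpha_d$ occurs in an element of $G$. Hence $\lambda_{d,\alpha_d}/\max_l\lambda_{d,l}\ge\lambda_{(m)}/\lambda_{(1)}$, and

$$
\lambda_\alpha\ge\lambda_{(m)}^D\lambda_{(1)}^{-(D-1)}\ge c\lambda_{(1)}^{-(D-1)}.
$$

The limits of the $q_\alpha$, $\alpha\in B$, span a product subspace $U$ of dimension at least $m$. Put $j_i=m-\dim Z_iU$. Eventually, $V_i$ has at least $m-j_i$ eigenvalues bounded below by $c\lambda_{(1)}^{-(D-1)}$, and the others are at least $\tau^2$. Since $\lambda_{(1)}\ge c$,

$$
\det V_i\ge c\,\tau^{2j_i}\lambda_{(1)}^{-(D-1)m}.
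$$

Use this bound for the $f$ remaining subjects. As $\sum_ij_i\le\hat\kappa$,

$$
\prod_i\det V_i\ge c\,\tau^{2\hat\kappa}\lambda_{(1)}^{\,n-f-(D-1)mf}. \tag{7}
$$

The exponent of $\lambda_{(1)}$ is positive because $n>Dmf$. Thus $\tau^{\hat\kappa}L$ stays bounded, proving the first assertion.

Now let $\hat\kappa=0$ and take a maximizing regular sequence, so that $\prod_i\det V_i$ is bounded above. After passing to a subsequence, either $\tau\to0$ or $\tau\ge c$. In the first case, (7) bounds $\lambda_{(1)}$, and the eigenvalue bound gives $V_i\succeq cI$. In the second, $V_i\succeq cI$ holds directly, so every $V_i$ is bounded, and any ordinary subject then bounds $\lambda_{(1)}$.

In both cases, $T\le N$ bounds the residuals. By Lemma A.3 and $N>\nu$, almost surely no unit vector of $\mathcal M$ is annihilated by every $X_i$. Hence $\beta$ is bounded. Separable positive semidefinite matrices form a closed set, so a convergent subsequence yields a maximizer. ∎

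### A.5 Lower Bound for the Likelihood

**Lemma A.2.** *Let $1\le t\le\min(\kappa,\nu)$. For all data of $t$ subjects in some nonempty open set, there are $\beta\in\mathcal M$ and a product subspace $U$ with $\dim U\ge m$ such that $\dim Z_iU=m-1$ and $\varepsilon_i\in Z_iU$ for $i\le t$.*

*Proof.* Among all $r$ with $\delta(r)\ge1$ and $t\delta(r)\le g(r)$, choose one with the smallest product. Write $\delta=\delta(r)$, $g=g(r)$ and $c_d=k_d-r_d$. Relabel the modes so that $r_1$ is largest, and put $h=\prod_{d\ge2}r_d$.

Either $\delta\le h$ or $c_1>th$. Indeed, if $\delta>h$, then $r_1\ge2$, and lowering $r_1$ by one changes $\delta$ to $\delta-h\ge1$ and lowers $g$ by at most $c_1$. Minimality gives $t(\delta-h)>g-c_1\ge t\delta-c_1$.

Let $B=\prod_d\{1,\dots,r_d\}$, which has $m-1+\delta$ cells. A *line in direction $d$* consists of the $r_d$ cells obtained by fixing all other coordinates. Introduce $g$ variables $A_{d,l,j}$, with $l\le c_d$ and $j\le r_d$. Arrange them in groups $(d,l)$, and fix an order of the groups. Let $U(A)$ be the product subspace spanned by

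$$
u_\alpha(A)=\bigotimes_d\Big(\mathbf e_{\alpha_d}+\sum_{l\le c_d}A_{d,l,\alpha_d}\mathbf e_{r_d+l}\Big),\qquad\alpha\in B.
$$

Assign $\delta$ variables to each subject, using no variable twice. For each subject, visit in order the groups $(d,l)$ in which it has variables. Choose a line in direction $d$ that contains none of that subject's previously marked cells. Then mark the $j$-th cell of this line for each assigned variable $A_{d,l,j}$.

If $\delta\le h$, a suitable line always exists: fewer than $h$ cells have been marked, and each direction has at least $h$ disjoint lines. If $c_1>th$, reserve $h$ groups in direction 1 for each subject, take its variables from those groups, and match the groups with the $h$ lines in that direction. In both cases, each subject has $\delta$ marked and $m-1$ unmarked cells.

Define $Z_i^\circ$ as follows. Its first row is a sum of coordinate tensors, one for each chosen line. For the line of group $(d,l)$, this tensor has $d$-th index $r_d+l$, and its other indices are those of the line. The remaining $m-1$ rows are the coordinate tensors of the unmarked cells. Then $\dim Z_i^\circ U(0)=m-1$.

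With $v_i=(1,w_i^\top)^\top$ and $w_i\in\mathbb R^{m-1}$, consider the equations

$$
v_i^\top Z_iu_\alpha(A)=0\quad(\alpha\in B),\qquad v_i^\top(y_i-X_i\beta)=0,\qquad i\le t. \tag{8}
$$

The first family holds at $Z_i=Z_i^\circ$, $A=0$, $w_i=0$. There, the derivatives in $w_i$ are the coordinate vectors of subject $i$'s unmarked cells. The derivative in $A_{d,l,j}$ is the indicator of the $j$-th cell of the line $(d,l)$, for every subject that has such a line.

Among marked cells, an assigned variable therefore affects only its own cell and cells marked through later groups. The Jacobian between assigned variables and marked cells is thus triangular with unit diagonal. So the first family has surjective derivative in $(A,w)$.

Choose $\beta^\circ$ in a smooth $\nu$-dimensional piece of $\mathcal M$. Since $t\le\nu$, the first rows of $X_1,\dots,X_t$ can be chosen linearly independent on its tangent space. Put $y_i=X_i\beta^\circ$. The first family does not involve $\beta$, so the whole system (8) has surjective derivative in $(A,w,\beta)$. By the implicit function theorem, all nearby data admit a nearby solution. There, $\dim Z_iU(A)\ge m-1$ by continuity, and (8) gives $Z_iU(A)=v_i^\perp\ni\varepsilon_i$. ∎

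### A.6 Auxiliary Lemmas

**Lemma A.3.** *Consider a semialgebraic condition on the data and a parameter that ranges over a semialgebraic set of dimension $a$. If, for each parameter value, the data satisfying it have codimension greater than $a$, then almost surely no parameter value satisfies it.*

*Proof.* The set of pairs satisfying the condition has smaller dimension than the data space. So does its projection to the data space (Bochnak et al., 1998), which is therefore Lebesgue null. ∎

**Lemma A.4.** *Let $G$ be a set of $j<m$ indices. Suppose that the subspaces $\operatorname{span}\{q_\alpha:\alpha\in G\}$ form a family of dimension at most $a$ as the bases of the modes vary. If $n(m-j)>\nu+a$, then almost surely no regular sequence has $\tau\to0$ and $\lambda_\alpha\to0$ for all $\alpha\notin G$.*

*Proof.* Take such a sequence and put $\eta_i=V_i^{-1}\varepsilon_i$, so that $\eta_i^\top V_i\eta_i\le N$. Then

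$$
\varepsilon_i=\sum_\alpha\lambda_\alpha(q_\alpha^\top Z_i^\top\eta_i)Z_iq_\alpha+\tau^2\eta_i.
$$

The term indexed by $\alpha$ has norm at most $(N\lambda_\alpha)^{1/2}\|Z_i\|$, and the last term has norm at most $N^{1/2}\tau$. Thus the distance from $\varepsilon_i$ to the column space of $Z_iQ_G$ tends to zero.

Along a subsequence, $(1,\beta)/(1+\|\beta\|^2)^{1/2}$ converges to a unit vector $(b_0,b)\in\mathbb R\times\mathcal M$. By continuity of minors, the limiting $Q_G$ satisfies

$$
\operatorname{rank}\,[\,Z_iQ_G,\ b_0y_i-X_ib\,]\le j,\qquad i=1,\dots,n.
$$

This condition depends on $Q_G$ only through its column space, so its parameters range over a set of dimension at most $\nu+a$. For fixed parameters, each displayed $m\times(j+1)$ matrix is a surjective linear function of that subject's data. The condition therefore has codimension $n(m-j)$, and Lemma A.3 applies. ∎
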